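# The Limits of Slowly Scaling Per-Record Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a logarithmic factor, which per-record privacy guarantees can be offered when an arbitrary collection of sums is published at a given accuracy. One family of unbiased mechanisms attains all of them up to that factor.

Per-record differential privacy lets a record's privacy loss depend on its value. Recent mechanisms make this loss grow slowly in a record's influence on a single statistic. Applied separately to many statistics, they can be polynomially less accurate than necessary. We study mechanisms that instead add Gaussian noise and, with small probability, decoy vectors from a public codebook.

Suppose that any mechanism releases $d$ sums with policy function $P$. We prove that a decoy mechanism meets the same worst-case error bound while giving every record $r$ privacy loss $O(P(r)\ln(e+d))$. The factor is constant when $P(r)\le1$ or $P(r)\ge d$. The proof rests on a sharp inequality for additive noise channels: if $X,Z$ are independent, $\operatorname{Cov}(Z)\preceq I_d$, and $I(X;X+Z)\le t$, then $I(X;X+G/\sqrt\Lambda)\le70\,t\Lambda$, where $G$ is standard Gaussian and $\Lambda=\ln(e+d/t)$. No other assumption is made on $X$ or $Z$.

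## 1. Introduction

Statistical agencies publish totals of quantities, such as payroll, in which a few respondents are far larger than the rest. Differential privacy (Dwork et al., 2006) calibrates noise to the largest possible respondent, which can leave such totals useless. Per-record zero-concentrated differential privacy, or PRzCDP (Seeman et al., 2024), replaces the single privacy parameter with a public policy function $P$. A record $r$ then incurs privacy loss at most $P(r)$.

Under Gaussian noise, this loss is quadratic in the size of the record. Finley et al. (2024) construct *slowly scaling* mechanisms, whose losses grow like a small power or a logarithm. Their mechanisms answer one query, and tables are handled one cell at a time. This leaves open the question that a data curator faces: given a workload and an accuracy requirement, which policy functions are possible, and what noise achieves them?

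For a small constant policy, correlated Gaussian noise is optimal up to constants for mean squared error on large databases (Edmonds et al., 2020; Nikolov and Tang, 2024). That theory concerns nearly indistinguishable distributions. Slow scaling concerns large privacy losses, where the shape of the noise matters greatly. A competing mechanism might use noise that is heavy-tailed, multimodal, or supported on a lattice or an error-correcting code.

We show that all such constructions are matched, up to a logarithmic factor, by a simple one. Let $v(r)\in\mathbb R^d$ be a record's contribution to the workload and let $\Sigma$ be the permitted error matrix. Up to that factor, the achievable policies are those that dominate a function
$$r\mapsto\inf_{i}\big\{\varepsilon_i+(v(r)-c_i)^\top\Sigma^{-1}(v(r)-c_i)\big\},$$
where the $c_i$ are codewords and their lengths $\varepsilon_i$ satisfy a Kraft inequality. Thus a record can be protected only if it is close to a vector with a short description.

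Achieving these policies is easy. Our main work is the converse. Packing arguments (Hardt and Talwar, 2010) bound the number of records with privacy loss $t$ that are separated by the full radius of the noise, which is $\sqrt d$ standard deviations. We need a bound at separation $\sqrt t$, where the records cannot be decoded from the output.

We obtain it by comparing arbitrary noise with Gaussian noise. Gaussian noise minimizes mutual information for a Gaussian input (see Diggavi and Cover, 2001), but not for every input (Shamai and Verdú, 1992). We show that it is within a logarithmic factor of the minimum for every input. The resulting covering bound has the same form as recent sharp bounds for convex bodies (Paouris and Pathak, 2026; Brazitikos, 2026), and is analogous to the reverse Minkowski theorem for lattices (Regev and Stephens-Davidowitz, 2024). Those results use convexity or group structure, and neither is available here.

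Section 2 gives definitions and standard facts, and Section 3 describes decoy mechanisms. Section 4 proves the comparison inequality. Section 5 uses it to establish optimality, Section 6 gives applications, and Section 7 concludes.

Our contributions are the following:

- We characterize the achievable PRzCDP policies for every sum workload and record universe, up to a factor $O(\ln(e+d))$ (Theorems 3.2 and 5.3).
- We prove a sharp comparison between Gaussian noise and arbitrary noise of bounded covariance (Theorem 4.4).
- We show that the codeword lengths in the characterization have optimal order (Proposition 5.5).
- We find the optimal error for weighted marginals under power policies, up to logarithms. For two-way and higher marginals, it is polynomially smaller than the error of any independent additive noise (Corollary 6.2).

## 2. Preliminaries

### 2.1. Data Model

A database $D$ is a finite multiset of records from a universe $\mathcal T$. Neither the universe nor the database size is bounded. We write $D+r$ for $D$ with one more copy of $r$. A workload of $d$ sums is a function
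$$q(D)=\sum_{r\in D}v(r),\qquad v:\mathcal T\to\mathbb R^d.$$
We assume that the vectors $v(r)$ span $\mathbb R^d$, since otherwise one can project onto their span.

**Definition 2.1 (Error).** The error matrix of a mechanism $M$ at $D$ is
$$E_D=\mathbb E\big[(M(D)-q(D))(M(D)-q(D))^\top\big].$$
We say that $M$ has *error at most $\Sigma$* if $E_D\preceq\Sigma$ for every $D$.

Such a mechanism may be biased, and its noise may depend on the data.

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|v\|_\Sigma^2=v^\top\Sigma^{-1}v$ for positive definite $\Sigma$. The symbols $G,G'$ denote standard Gaussian vectors, independent of each other and of the other underlying variables. Throughout,
$$\Lambda(t)=\ln(e+d/t).$$

### 2.2. Per-Record Zero-Concentrated Differential Privacy

Let $R_\alpha$ denote Rényi divergence of order $\alpha$ and $\mathrm{KL}$ denote relative entropy.

**Definition 2.2 ($P$-PRzCDP; Seeman et al., 2024).** Let $P:\mathcal T\to[0,\infty)$. A mechanism $M$ satisfies $P$-PRzCDP if, for all $D$, $r$, and $\alpha>1$, both $R_\alpha(M(D+r)\|M(D))$ and $R_\alpha(M(D)\|M(D+r))$ are at most $\alpha P(r)$.

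A constant policy gives the zCDP of Bun and Steinke (2016). Our lower bounds use only the weaker condition
$$\mathrm{KL}(M(D+r)\|M(D))\le P(r)\quad\text{for all }D,r.\tag{1}$$
They therefore also apply to the pure and Rényi forms of per-record privacy.

We use the data processing inequality, additivity over independent components, and monotonicity in $\alpha$. We also use that $\mathrm{KL}$ is jointly convex and lower semicontinuous under weak convergence (see van Erven and Harremoës, 2014).

### 2.3. Properties of Gaussian Noise

Let $U$ be a bounded random vector, and let $Y=U+\sqrt uG$ have density $p_u=e^{-f_u}$. The following facts are standard.

**(F1) Posterior covariance.** With $A(y)=\operatorname{Cov}(U\mid Y=y)$, differentiation gives
$$\nabla_y\mathbb E[U\mid Y=y]=A(y)/u,\qquad \nabla^2f_u=I_d/u-A/u^2.$$

**(F2) Scores** (Stam, 1959; Blachman, 1965). The differential entropy of $Y$ has derivative $\frac12\mathbb E|S|^2$ in $u$, where $S=\nabla f_u(Y)$ is the score. If $X$ is bounded and independent of $Y$, the score of $X+Y$ is $\mathbb E[S\mid X+Y]$. Consequently,
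$$\frac{d}{du}I(X;X+Y)=-\frac12\,\mathbb E\big|S-\mathbb E[S\mid X+Y]\big|^2.$$

**(F3) Information and estimation** (Guo et al., 2005). The function $m(s)=\mathbb E|U-\mathbb E[U\mid U+\sqrt sG]|^2$ is nondecreasing, and
$$I(U;U+\sqrt sG)=\frac12\int_s^\infty\frac{m(x)}{x^2}\,dx.$$
In particular, $m(s)\le 2s\,I(U;U+\sqrt sG)\le\operatorname{tr}\operatorname{Cov}(U)$.

**(F4) Bochner's identity.** For a smooth bounded vector field $\psi$ with bounded derivatives, two integrations by parts under $p_u$ give
$$\mathbb E\big(\operatorname{div}\psi-\langle\nabla f_u,\psi\rangle\big)^2=\mathbb E\operatorname{tr}\big((\nabla\psi)^2\big)+\mathbb E\langle\psi,\nabla^2f_u\,\psi\rangle.$$
Hence $\mathbb E|\nabla\psi|^2+\mathbb E\langle\psi,\nabla^2f_u\psi\rangle\ge0$, whether or not $f_u$ is convex.

**(F5) Hermite expansions.** The operator $T_\tau\varphi(g)=\mathbb E\varphi(\tau g+\sqrt{1-\tau^2}G)$ multiplies the degree-$n$ Hermite component $\varphi_n$ by $\tau^n$. For Lipschitz $\varphi$, the degree-$(n-1)$ component of $\nabla\varphi$ is $\nabla\varphi_n$. For degree-$n$ components $b_n,\varphi_n$, we have $\mathbb E\langle\nabla b_n,\nabla\varphi_n\rangle=n\,\mathbb E\langle b_n,\varphi_n\rangle$.

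## 3. Decoy Mechanisms

A decoy mechanism combines Gaussian noise with the two-sided geometric noise of Ghosh et al. (2012). Write $\mathrm{Geo}(\varepsilon)$ for the law on $\mathbb Z$ with mass proportional to $e^{-\varepsilon|j|}$ at $j$. Its variance is $2e^{-\varepsilon}/(1-e^{-\varepsilon})^2$, which is at most $8e^{-\varepsilon}$ when $\varepsilon\ge\ln2$.

**Definition 3.1 (Codebook).** A *$\Sigma$-codebook* $\mathcal C$ is a finite or countable list of codewords $c_i\in\mathbb R^d$ and lengths $\varepsilon_i$, indexed by $i\ge1$, such that
$$\sum_{i\ge1}e^{-\varepsilon_i}\big(1+\|c_i\|_\Sigma^2\big)\le\frac1{16}.\tag{2}$$
With $c_0=0$ and $\varepsilon_0=0$, its *codebook policy* is
$$P_{\mathcal C}(r)=\inf_{i\ge0}\big\{\varepsilon_i+\|v(r)-c_i\|_\Sigma^2\big\}.$$

Condition (2) is a weighted Kraft inequality, and $P_{\mathcal C}$ has the form of a two-part description length (Rissanen, 1978).

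> **Algorithm 1: Decoy mechanism**
>
> Input: query answer $q(D)$, matrix $\Sigma$, and a $\Sigma$-codebook $\mathcal C$.
>
> 1. Draw $Z_0\sim N(0,\Sigma/2)$.
> 2. Independently draw $N_i\sim\mathrm{Geo}(\varepsilon_i)$ for each $i\ge1$.
> 3. Output $q(D)+Z_0+\sum_{i\ge1}N_ic_i$.

Since $\Pr(N_i\ne0)\le2e^{-\varepsilon_i}$, only finitely many decoys are added, almost surely. With probability at least $7/8$ there are none.

**Theorem 3.2 (Guarantees for Decoy Mechanisms).** Algorithm 1 is unbiased and has error at most $\Sigma$. For every $i\ge0$, the order-$\alpha$ divergence between its outputs on $D$ and $D+r$, in either direction, is at most
$$\varepsilon_i+\alpha\|v(r)-c_i\|_\Sigma^2.$$
In particular, it satisfies $P_{\mathcal C}$-PRzCDP.

*Proof.* The noise is symmetric. Since $c_ic_i^\top\preceq\|c_i\|_\Sigma^2\Sigma$, its covariance is at most
$$\Sigma/2+8\sum_i e^{-\varepsilon_i}\|c_i\|_\Sigma^2\,\Sigma\preceq\Sigma.$$
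For $i\ge1$, adding $v(r)$ to the output is the same as adding $1$ to $N_i$ and $v(r)-c_i$ to $Z_0$. The first shift has divergence at most $\varepsilon_i$. The second has divergence $\alpha\|v(r)-c_i\|_\Sigma^2$. Additivity and data processing give the bound. For $i=0$, only $Z_0$ is shifted. ∎

**Example 3.3.** Suppose each record has one of $N$ types $x$ and a magnitude $a\ge0$, with $v(r)=aw_x$ and $\|w_x\|_\Sigma\le1$. For each integer $j\ge1$, give the codeword $jw_x$ length $\ln(64Nj^4)$. These lengths satisfy (2). Using $c_0$ or $j=\lceil a\rceil$ gives
$$P_{\mathcal C}(r)\le\min\big\{a^2,\ 1+\ln(64N)+4\ln(1+a)\big\}.$$
The coefficient of $\ln(1+a)$ does not depend on how many statistics the record affects.

Listing every type costs $\ln N$, which can be comparable to $d$, or infinite for records with continuous attributes. The next two sections show that a good codebook exists whenever any good mechanism does.

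## 4. Comparing Arbitrary Noise with Gaussian Noise

We add Gaussian noise to an unknown noise $Z$ and measure the information about a signal $X$ that is lost each time the added variance doubles. This loss is bounded below in terms of the curvature $\nabla^2f_u$ of the noise density, weighted by a random matrix $H$ that describes the uncertainty in $X$.

The difficulty is that the curvature can be very negative at some points, and $H$ may be correlated with those points. We control this correlation by the matrix entropy of $H$. Tracking a matrix potential along a Gaussian channel is familiar from stochastic localization (Eldan, 2013). Here we pair it with Bochner's identity, which needs no log-concavity.

### 4.1. Matrix Entropy

For a positive semidefinite matrix $A$, let $\Phi(A)=\operatorname{tr}(A\ln A)$. For a bounded random positive semidefinite matrix $H$, let
$$\operatorname{Ent}(H)=\mathbb E\Phi(H)-\Phi(\mathbb EH).$$
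The function $\Phi$ is convex, so $\operatorname{Ent}$ is nonnegative and does not increase under conditional expectation.

Let $Q(A,B)$ be the second derivative of $\Phi$ at $A\succ0$ in the symmetric direction $B$. In an eigenbasis of $A$,
$$Q(A,B)=\sum_{i,j}B_{ij}^2\,\frac{\ln\lambda_i-\ln\lambda_j}{\lambda_i-\lambda_j},$$
where the quotient is $1/\lambda_i$ if the eigenvalues agree. Lieb (1973) proved that $Q$ is jointly convex in $(A,B)$.

The next lemma collects known facts. Part (c) is the argument of Bakry and Émery (1985) for the matrix entropies of Chen and Tropp (2014); see also Cheng et al. (2017).

**Lemma 4.1 (Properties of Matrix Entropy).** Suppose $\delta I_d\preceq H\preceq\delta^{-1}I_d$ for some $\delta>0$.

- (a) $\mathbb E|H^{1/2}-(\mathbb EH)^{1/2}|^2\le\operatorname{Ent}(H)$.
- (b) A smooth positive definite matrix function $A$ satisfies $Q(A,\partial A)\ge4|\partial(A^{1/2})|^2$ for each partial derivative $\partial$.
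- (c) If $H$ is a function of $G$, then $\operatorname{Ent}((T_\tau H)(G))\le\tau^2\operatorname{Ent}(H)$ for $0<\tau<1$.

*Proof.* (a) For $a,b>0$, the inequality $\ln x\le x-1$ at $x=\sqrt{b/a}$ gives $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$. Apply this to each pair of eigenvalues of two matrices $A,B$. Multiply by the squared inner product of the corresponding eigenvectors and sum, to obtain
$$\operatorname{tr}(A\ln A-A\ln B-A+B)\ge|A^{1/2}-B^{1/2}|^2.$$
Now set $A=H$ and $B=\mathbb EH$, and take expectations.

(b) In an eigenbasis, $\partial(A^{1/2})$ has entries $(\partial A)_{ij}/(\sqrt{\lambda_i}+\sqrt{\lambda_j})$. The logarithmic mean of $\sqrt a$ and $\sqrt b$ is at most their arithmetic mean, so $(\ln a-\ln b)/(a-b)\ge4/(\sqrt a+\sqrt b)^2$. The claim follows.

(c) Put $H_\theta=T_{e^{-\theta}}H$ and $\mathcal E(\theta)=\operatorname{Ent}(H_\theta(G))$. For $\theta>0$, Gaussian integration by parts gives
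$$-\mathcal E'(\theta)=\mathcal J(\theta):=\sum_i\mathbb E\,Q(H_\theta,\partial_iH_\theta).$$
We have $\partial_iH_{\theta+\eta}=e^{-\eta}T_{e^{-\eta}}\partial_iH_\theta$. Joint convexity of $Q$ therefore yields $\mathcal J(\theta+\eta)\le e^{-2\eta}\mathcal J(\theta)$. Since $\mathcal E(\infty)=0$, integration over $\eta$ gives $\mathcal E\le\mathcal J/2$. Thus $\mathcal E'\le-2\mathcal E$. Together with $\mathcal E(0+)\le\operatorname{Ent}(H)$, this proves the claim. ∎

### 4.2. Weighted Curvature

The following lemma is the central step. Averaged over noise levels, a weight of bounded entropy sees nearly the curvature of a Gaussian density.

**Lemma 4.2 (Weighted Curvature Bound).** Let $Z$ be bounded with $\operatorname{Cov}(Z)\preceq2I_d$. Let $H=H(G)$ be bounded and positive semidefinite, with $\mathbb E\operatorname{tr}H=1$. Suppose $s>0$ and
$$u_0\ge24\max\{1,\ s,\ s\operatorname{Ent}(H)\}.$$
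For $u\ge u_0$, let $Y_u=Z+\sqrt sG+\sqrt{u-s}\,G'$ have density $p_u=e^{-f_u}$. Then
$$\int_{u_0}^{2u_0}\mathbb E\operatorname{tr}\big(H\,\nabla^2f_u(Y_u)\big)\,du\ge\frac12.$$

*Proof.* Write $A_u=\operatorname{Cov}(Z\mid Y_u)$ and $\bar H=\mathbb EH$. We show, for any bounded positive semidefinite $H(G)$ and any $u_0>s$, that
$$\int_{u_0}^{2u_0}\frac{\mathbb E\operatorname{tr}(HA_u)}{u^2}\,du\le\frac{2\operatorname{tr}\bar H}{u_0}+(1+2\ln2)\frac{s\operatorname{Ent}(H)}{u_0}.\tag{3}$$
By (F1), the integral in the lemma is then at least $\ln2-(3+2\ln2)/24>1/2$. Both sides of (3) are continuous under adding $\delta I_d$ to $H$, so we may assume $H\succeq\delta I_d$ for some $\delta>0$.

Define
$$\sigma_u(y)=\mathbb E[H\mid Y_u=y],\qquad\chi(u)=\operatorname{Ent}(\sigma_u(Y_u)).$$

*First step: the initial entropy.* With $\tau=\sqrt{s/u}$, we have
$$\mathbb E[H\mid Y_u,Z]=(T_\tau H)\big((Y_u-Z)/\sqrt u\big),\tag{4}$$
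and the argument on the right is standard Gaussian. Conditioning on $Y_u$ alone cannot increase entropy, so Lemma 4.1(c) gives
$$\chi(u_0)\le\frac{s}{u_0}\operatorname{Ent}(H).\tag{5}$$

Equation (4) also supplies the regularity needed below. The function $T_\tau H$ has bounded derivatives of all orders, and the law of $Z$ given $Y_u=y$ is an exponential tilt of a compactly supported measure. Hence every $y$-derivative of $\sigma_u$ is bounded, uniformly for $u\in[u_0,2u_0]$. Also, $\sigma_u\succeq\delta I_d$, and $p_u$ and its derivatives have Gaussian decay.

*Second step: entropy dissipation.* Both $p_u$ and $p_u\sigma_u$ solve the heat equation $\partial_u=\frac12\Delta$. It follows that
$$\partial_u\sigma_u=\tfrac12\Delta\sigma_u+\sum_i(\partial_i\ln p_u)\,\partial_i\sigma_u,$$
and the chain rule gives
$$\big(\partial_u-\tfrac12\Delta\big)\big(p_u\Phi(\sigma_u)\big)=-\tfrac12\,p_u\sum_iQ(\sigma_u,\partial_i\sigma_u).$$
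Integrate over $y$, noting that $\mathbb E\sigma_u(Y_u)=\bar H$ does not depend on $u$. With $\psi_u=\sigma_u^{1/2}-\bar H^{1/2}$, parts (b) and (a) of Lemma 4.1 give
$$\sum_i\mathbb E|\partial_i\psi_u(Y_u)|^2\le-\tfrac12\chi'(u),\qquad\mathbb E|\psi_u(Y_u)|^2\le\chi(u)\le\chi(u_0).\tag{6}$$

*Third step: Bochner's identity.* Apply (F4) to each column of $\psi_u$ and sum. By (F1) and (6),
$$\frac{\mathbb E\operatorname{tr}(\psi_uA_u\psi_u)}{u^2}\le\frac{\mathbb E|\psi_u|^2}{u}+\sum_i\mathbb E|\partial_i\psi_u|^2\le\frac{\chi(u_0)}u-\frac{\chi'(u)}2.$$
Since $A_u$ is a function of $Y_u$ and $\mathbb EA_u\preceq\operatorname{Cov}(Z)\preceq2I_d$,
$$\mathbb E\operatorname{tr}(HA_u)=\mathbb E\big|A_u^{1/2}(\bar H^{1/2}+\psi_u)\big|^2\le4\operatorname{tr}\bar H+2\,\mathbb E\operatorname{tr}(\psi_uA_u\psi_u).$$
Divide by $u^2$ and integrate. The left side of (3) is at most $2\operatorname{tr}\bar H/u_0+(1+2\ln2)\chi(u_0)$, and (5) completes the proof. ∎

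### 4.3. Information Lost at One Scale

For bounded independent $X$ and $Z$, define
$$F(u)=I(X;X+Z+\sqrt uG),\qquad m(s)=\mathbb E\big|X-\mathbb E[X\mid X+\sqrt sG]\big|^2,$$
and put $\kappa(s)=m(s)/s\in[0,d]$. One can think of $\kappa(s)$ as the number of dimensions of $X$ left unresolved by Gaussian noise of variance $s$. It does not depend on $Z$.

**Lemma 4.3 (Information Loss).** Suppose $\operatorname{Cov}(Z)\preceq2I_d$, $\kappa(s)>0$, and $u_0\ge24\max\{1,s,s\ln(d/\kappa(s))\}$. Then
$$F(u_0)-F(2u_0)\ge\frac{m(s)}{8u_0}.$$

*Proof.* Write $m=m(s)$ and $\kappa=\kappa(s)$. Let $W=X+\sqrt sG$ and $\xi=\mathbb E[X\mid W]-X$, so that $\mathbb E|\xi|^2=m$. Define $b(g)=\mathbb E[\xi\mid G=g]$. Then $\mathbb Eb(G)=0$ and $\mathbb E|b(G)|^2\le m$.

With $C(w)=\operatorname{Cov}(X\mid W=w)$, fact (F1) gives
$$\nabla b(g)=s^{-1/2}\,\mathbb E\,C(X+\sqrt s\,g).$$
This matrix is bounded and positive semidefinite, and $\mathbb E\operatorname{tr}\nabla b(G)=m/\sqrt s$. Let $b_n$ be the Hermite components of $b$, and set
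$$H=\frac{\sqrt s}{m}\int_0^1T_\tau\nabla b\,d\tau=\frac{\sqrt s}{m}\sum_{n\ge1}\frac{\nabla b_n}{n}.\tag{7}$$
Then $H$ is bounded and positive semidefinite, with $\mathbb E\operatorname{tr}H=1$. By (F5),
$$\mathbb E|H|^2=\frac{s}{m^2}\sum_{n\ge1}\frac{\mathbb E|b_n|^2}{n}\le\frac1\kappa.$$
Jensen's inequality, weighted by the eigenvalues of $H$, gives $\mathbb E\Phi(H)\le\ln\mathbb E|H|^2$. Also, $-\Phi(\mathbb EH)\le\ln d$. Thus $\operatorname{Ent}(H)\le\ln(d/\kappa)$, and Lemma 4.2 applies.

Take $Y_u$ as in that lemma, with the same $G$ as in $W$, and put $S_u=\nabla f_u(Y_u)$. For fixed $Z$ and $G'$, the vector $S_u$ is a Lipschitz function of $G$ with Jacobian $\sqrt s\,\nabla^2f_u(Y_u)$. By independence of $X$, followed by (F5) and (7),
$$\mathbb E\langle\xi,S_u\rangle=\mathbb E\langle b(G),S_u\rangle=m\,\mathbb E\operatorname{tr}\big(H\,\nabla^2f_u(Y_u)\big).$$

On the other hand, $X+Y_u$ is a function of $(W,Z,G')$, and $\mathbb E[\xi\mid W,Z,G']=0$. Therefore, by Cauchy–Schwarz and (F2),
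$$\mathbb E\langle\xi,S_u\rangle=\mathbb E\big\langle\xi,\ S_u-\mathbb E[S_u\mid X+Y_u]\big\rangle\le\sqrt{-2mF'(u)}.$$
Integrating and applying Lemma 4.2 gives
$$\frac m2\le\int_{u_0}^{2u_0}\sqrt{-2mF'(u)}\,du\le\sqrt{2mu_0\big(F(u_0)-F(2u_0)\big)}.$$
Squaring proves the lemma. ∎

### 4.4. The Comparison Inequality

The information losses at different scales telescope, so combining them costs no further logarithmic factor.

**Theorem 4.4 (Gaussian Comparison).** Let $X,Z$ be independent random vectors in $\mathbb R^d$ with $\operatorname{Cov}(Z)\preceq I_d$. If $t>0$ and $I(X;X+Z)\le t$, then
$$I\Big(X;\ X+\frac{G}{\sqrt{\Lambda(t)}}\Big)\le70\,t\Lambda(t).$$
In particular, $I(X;X+G)\le70\,t\ln(e+d/t)$.

*Proof.* First let $X$ and $Z$ be bounded, assuming only $\operatorname{Cov}(Z)\preceq2I_d$. Write $\Lambda=\Lambda(t)\ge1$. By data processing, $F$ is nonincreasing and $0\le F\le t$.

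Let $s\ge1/\Lambda$. If $\kappa(s)\ge t$, Lemma 4.3 applies with $u_0=24\Lambda s$. So in all cases,
$$\kappa(s)\le t+192\Lambda\big(F(24\Lambda s)-F(48\Lambda s)\big).$$
Put $s_1=e^\Lambda=e+d/t$. A change of variables gives
$$\int_{1/\Lambda}^{s_1}\big(F(24\Lambda s)-F(48\Lambda s)\big)\frac{ds}s\le\int_{1/\Lambda}^{2/\Lambda}F(24\Lambda s)\frac{ds}s\le t\ln2.$$
By (F3),
$$I(X;X+G/\sqrt\Lambda)-I(X;X+\sqrt{s_1}G)=\frac12\int_{1/\Lambda}^{s_1}\kappa(s)\frac{ds}s\le\frac t2(\Lambda+\ln\Lambda)+96(\ln2)\,t\Lambda.$$
For the remaining term, set $O=X+Z+\sqrt{s_1}G$. Then
$$I(X;X+\sqrt{s_1}G)=I(X;O\mid Z)\le I(X;O)+I(Z;O\mid X)\le t+\frac d{s_1}\le2t,$$
where the second inequality uses (F3). The total is at most $(3+96\ln2)\,t\Lambda<70\,t\Lambda$.

For general $X,Z$, condition on the event $\Omega_R=\{|X|\le R,\ |Z|\le R\}$. The conditioned vectors $X_R,Z_R$ are independent, and $\operatorname{Cov}(Z_R)\preceq2I_d$ for large $R$. If $h_R$ is the entropy of the indicator of $\Omega_R$, the chain rule gives
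$$I(X_R;X_R+Z_R)\le t_R:=\frac{t+h_R}{\Pr(\Omega_R)}.$$
Apply the bounded case with $t_R$. As $R\to\infty$ we have $t_R\to t$, and lower semicontinuity of mutual information gives the result. ∎

**Corollary 4.5 (Shifts Hidden by Arbitrary Noise).** Let $\operatorname{Cov}(Z)\preceq I_d$ and $t\ge1$. Suppose every $v\in V$ satisfies $\mathrm{KL}(Z+v\|Z)\le t$, and distinct points of $V$ are more than $34\sqrt t$ apart. Then
$$\ln|V|\le142\,t\Lambda(t).$$

*Proof.* It suffices to treat finite $V$. Let $X$ be uniform on $V$. The information $I(X;X+Z)$ is at most the average of $\mathrm{KL}(Z+v\|Z)$, and hence at most $t$.

Let $W=X+G/\sqrt{\Lambda(t)}$. Theorem 4.4 and (F3) give $I(X;W)\le70\,t\Lambda(t)$ and $\mathbb E|X-\mathbb E[X\mid W]|^2\le140t$. Rounding $\mathbb E[X\mid W]$ to the nearest point of $V$ therefore fails to recover $X$ with probability at most $140/17^2<1/2$. Fano's inequality gives $\frac12\ln|V|\le70\,t\Lambda(t)+\ln2$, which implies the claim. ∎

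**Example 4.6.** Let $K$ be a symmetric convex body whose uniform distribution has covariance $I_d$. Noise with density proportional to $e^{-(d+2)\|z\|_K}$ has covariance $\frac{d+1}{d+2}I_d$, and a shift by $v$ has divergence at most $(d+2)\|v\|_K$. So $K$ is covered by at most $e^{142t\Lambda(t)}$ Euclidean balls of radius $34(d+2)/\sqrt t$. This special case recovers, for symmetric bodies, the sharp estimate for covering an isotropic body by Euclidean balls in Brazitikos (2026).

## 5. Optimality of Decoy Mechanisms

### 5.1. Reduction to Additive Noise

We first replace an arbitrary mechanism with data-independent noise. Reductions of this kind are due to Bhaskara et al. (2012); see also Edmonds et al. (2020). The version below preserves the policy exactly.

**Lemma 5.1 (Additive Noise Suffices).** Let $M$ satisfy (1), and suppose its error matrices lie in a compact convex set $\mathcal S$. Then there are $\Sigma'\in\mathcal S$ and a centered random vector $Z$ such that $\operatorname{Cov}(Z)\preceq\Sigma'$ and
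$$\mathrm{KL}(Z+v(r)\|Z)\le P(r)\quad\text{for every }r.$$

*Proof.* Let $\mu_D$ be the law of $M(D)-q(D)$, and write $\mu+v$ for the translate of a law $\mu$. Condition (1) says that $\mathrm{KL}(\mu_{D+r}+v(r)\|\mu_D)\le P(r)$.

For finite $B\subseteq\mathcal T$ and $n\ge1$, draw a database $D$ by giving the records of $B$ independent multiplicities, uniform on $\{0,\dots,n-1\}$. Put $\mu_{B,n}=\mathbb E\mu_D$ and $\mu^r_{B,n}=\mathbb E\mu_{D+r}$. For $r\in B$, these laws are within total variation distance $1/n$. Joint convexity gives
$$\mathrm{KL}(\mu^r_{B,n}+v(r)\|\mu_{B,n})\le P(r).$$

The second moment matrix of $\mu_{B,n}$ lies in $\mathcal S$, so these laws form a tight net as $B$ and $n$ increase. Pass to a subnet along which they converge weakly to some $\mu$ and their second moment matrices converge to some $\Sigma'\in\mathcal S$. For every $r$, the laws $\mu^r_{B,n}$ also converge to $\mu$. By lower semicontinuity, $\mathrm{KL}(\mu+v(r)\|\mu)\le P(r)$, and the second moment matrix of $\mu$ is at most $\Sigma'$. Centering $\mu$ gives $Z$. ∎

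We also need a standard Hellinger bound on the size of a single hidden shift.

**Lemma 5.2 (Size of a Hidden Shift).** If a real random variable $U$ has variance at most $s^2$ and $\mathrm{KL}(U+a\|U)\le t<\infty$, then $a^2\le4s^2(e^t-1)$.

*Proof.* Center $U$. Let $p_0,p_1$ be densities of $U$ and $U+a$ with respect to a common measure, and let $\beta=\langle\sqrt{p_0},\sqrt{p_1}\rangle$ in $L^2$. Then
$$a\beta=\langle x\sqrt{p_0},\sqrt{p_1}\rangle-\langle\sqrt{p_0},(x-a)\sqrt{p_1}\rangle.$$
The function $x\sqrt{p_0}$ is orthogonal to $\sqrt{p_0}$ and has norm at most $s$. So the first term is at most $s\sqrt{1-\beta^2}$ in absolute value, and likewise for the second. Thus $a^2\le4s^2(\beta^{-2}-1)$. Finally, $-2\ln\beta=R_{1/2}(U+a\|U)\le t$. ∎

### 5.2. The Achievable Policies

The codebook is built greedily from the workload, the policy, and the accuracy requirement. It does not depend on the competing mechanism.

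> **Algorithm 2: Greedy codebook**
>
> Input: contributions $v$, policy $P$, and positive definite $\Sigma$.
>
> For each $t=2,4,8,\dots$:
>
> 1. Choose a maximal subset of $\{v(r):t/2<P(r)\le t\}$ whose points are more than $34\sqrt t$ apart in $\|\cdot\|_\Sigma$.
> 2. Add these points as codewords of length $150\,t\Lambda(t)$.

For a finite universe, this requires at most $|\mathcal T|^2$ distance computations. We can now state our main result.

**Theorem 5.3 (Universality of Decoy Mechanisms).** Let $\Sigma\succ0$. Suppose that some mechanism with error at most $\Sigma$ satisfies $P$-PRzCDP, or merely (1). Then Algorithm 2 returns a $\Sigma$-codebook $\mathcal C$. The resulting decoy mechanism is unbiased and has error at most $\Sigma$. Its order-$\alpha$ divergence for record $r$ is at most
$$\begin{cases}7\alpha P(r),&P(r)\le1,\\[2pt] 2312\,\alpha P(r)+300\,P(r)\Lambda(P(r)),&P(r)>1.\end{cases}\tag{8}$$
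It satisfies $P_{\mathcal C}$-PRzCDP, and for every record,
$$P_{\mathcal C}(r)\le2612\,P(r)\,\ln\!\Big(e+\frac d{\max\{1,P(r)\}}\Big).\tag{9}$$

*Proof.* Lemma 5.1, applied to $\mathcal S=\{E:0\preceq E\preceq\Sigma\}$, gives $Z$ with $\operatorname{Cov}(Z)\preceq\Sigma$ and $\mathrm{KL}(Z+v(r)\|Z)\le P(r)$. Applying $\Sigma^{-1/2}$ to all vectors, we may assume $\Sigma=I_d$. Projecting onto the direction of $v(r)$ and using Lemma 5.2 gives
$$|v(r)|^2\le4(e^{P(r)}-1).\tag{10}$$

By Corollary 4.5, Algorithm 2 chooses at most $e^{142t\Lambda(t)}$ codewords at level $t$. Each satisfies $1+|c|^2\le4e^t$ by (10). The left side of (2) is therefore at most
$$\sum_{t=2,4,\dots}4e^{t-8t\Lambda(t)}\le4\sum_{t=2,4,\dots}e^{-7t}<\frac1{16}.$$
So $\mathcal C$ is a codebook, and Theorem 3.2 applies.

If $P(r)\le1$, use $c_0=0$, for which (10) gives $|v(r)|^2\le7P(r)$. Otherwise, let $t$ be the level of $r$, so that $P(r)\le t<2P(r)$. By maximality, some codeword $c$ of that level satisfies $|v(r)-c|^2\le1156t\le2312P(r)$. Its length is $150\,t\Lambda(t)\le300\,P(r)\Lambda(P(r))$. These estimates give (8) and (9). ∎

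Theorems 3.2 and 5.3 form the characterization. Every codebook policy is achievable, and every achievable policy dominates a codebook policy up to the factor in (9). In (8), the logarithm does not multiply $\alpha$. The guarantee is therefore within a constant factor of $\alpha P(r)$ for every record once $\alpha\ge\ln(e+d)$.

**Corollary 5.4 (Scalar Error Criteria).** Let $\mathcal L(E)$ be either $\operatorname{tr}E$ or $\max_jE_{jj}$. If some mechanism satisfies (1) and $\sup_D\mathcal L(E_D)\le b$, then the conclusions of Theorem 5.3 hold for some $\Sigma$ with $\mathcal L(\Sigma)\le b$.

*Proof.* Apply Lemma 5.1 to $\mathcal S=\{E\succeq0:\mathcal L(E)\le b\}$, and take $\Sigma=\Sigma'$. By Lemma 5.2, a vector in the kernel of $\Sigma$ is orthogonal to every $v(r)$. So $\Sigma$ is positive definite, and the rest of the preceding proof applies. ∎

### 5.3. Tightness

Sparse records show that the logarithm cannot be removed from the characterization.

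**Proposition 5.5 (Necessary Codeword Lengths).** Let $d=k\ell$ for integers $k\ge1$ and $\ell\ge16$, and let $L\ge1$. There is a workload for which the constant policy $P=k\ln(8L^2)$ is achievable with error at most $I_d$, and for which the following holds. Every $I_d$-codebook has a record $r$ such that, for all $i\ge0$,
$$|v(r)-c_i|^2>kL^2/4\qquad\text{or}\qquad\varepsilon_i\ge(k/4)\ln\ell.$$

*Proof.* Divide the coordinates into $k$ blocks of size $\ell$. A record chooses one coordinate in each block and contributes $L$ to it. Adding independent copies of $L\cdot\mathrm{Geo}(\ln(8L^2))$ to the coordinates achieves the stated error and policy.

Any record differs in at most $k/2$ blocks from at most $2^k\ell^{k/2}$ records. A greedy choice thus gives at least $(\ell/4)^{k/2}\ge\ell^{k/4}$ records whose contributions are pairwise more than $L\sqrt k$ apart. No codeword is within $L\sqrt k/2$ of two of them, and $c_0$ is within that distance of none. If each had a codeword within that distance and of length less than $(k/4)\ln\ell$, the sum in (2) would exceed $1$. ∎

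Given any constant $B$, choose a constant $L$ with $L^2/4\ge B\ln(8L^2)$. Squared residuals of at most $BP$ then force codeword lengths $\Omega(P\Lambda(P))$, as in (8). For large constant $L$, the same records attain Corollary 4.5 up to a constant factor. Since that corollary follows from Theorem 4.4, the function $\Lambda$ in the theorem also has optimal order.

If the two terms of $P_{\mathcal C}$ may be traded against each other, take $L^2=\ln\ell$. This shows that the factor in (9) cannot be of smaller order than $\Lambda/\ln\Lambda$. These statements concern the policy $P_{\mathcal C}$, which uses one codeword per record. An analysis using several codewords could give a better guarantee for Algorithm 1.

## 6. Applications

### 6.1. Power Policies

The generalized Gaussian mechanism of Finley et al. (2024) has a policy that is a power of the record's magnitude. Such policies can be met exactly, with the logarithmic factor moved into the error.

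**Corollary 6.1.** Let $p>0$. Suppose that for each record $r$ and each $\lambda\ge1$, there is a record $r'$ with $v(r')=v(r)/\lambda$ and $P(r')=P(r)/\lambda^p$. If any $P$-PRzCDP mechanism has error at most $\Sigma\succ0$, then a decoy mechanism satisfies $P$-PRzCDP with error at most $(2612\ln(e+d))^{2/p}\,\Sigma$.

*Proof.* Multiply the noise of Theorem 5.3 by $\lambda=(2612\ln(e+d))^{1/p}$. The new privacy loss of $r$ equals the old loss of $r'$. By (9), this is at most $\lambda^pP(r')=P(r)$. ∎

### 6.2. Weighted Marginals

Let a record consist of binary attributes $x\in\{-1,1\}^n$ and a magnitude $a\ge0$. Its contribution is
$$v(x,a)=aw_x,\qquad w_x=\Big(\prod_{j\in J}x_j\Big)_{|J|=k},\qquad d=\binom nk.$$
These are the order-$k$ Fourier coefficients of the $k$-way tables (Barak et al., 2007), weighted by magnitude. Define the per-query error to be $\sup_D(\operatorname{tr}E_D/d)^{1/2}$.

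**Corollary 6.2.** Fix $k\ge1$ and $0<p<2$, and let $P(x,a)=a^p$. For large $n$, the infimum $s^*$ of the per-query error over all $P$-PRzCDP mechanisms satisfies
$$c\sqrt d\,(n/\ln n)^{1/p-1/2}\le s^*\le C\sqrt d\,n^{1/p-1/2},$$
where $c,C>0$ depend only on $k$ and $p$. A decoy mechanism attains the upper bound. Any $P$-PRzCDP mechanism that adds data-independent noise with independent coordinates has per-query error at least $\frac12(d\ln2)^{1/p}$.

*Proof.* For the upper bound, use Example 3.3 with $N=2^n$, $\Sigma=s^2I_d$, and normalized magnitude $b=a\sqrt d/s$. Considering $b\le\sqrt n$ and $b>\sqrt n$ separately, its policy is at most $C_p\,n(b/\sqrt n)^p$ for a constant $C_p$. This equals $a^p$ when $s=C_p^{1/p}\sqrt d\,n^{1/p-1/2}$.

For the lower bound, take a mechanism with per-query error $s$. Lemma 5.1 gives centered noise $Z$ with $\operatorname{tr}\operatorname{Cov}(Z)\le ds^2$. Sign changes and permutations of the attributes act orthogonally on $\mathbb R^d$ and permute the vectors $w_x$. Apply a uniformly random such map to $Z$. Joint convexity preserves the divergence bounds. The sign changes remove the off-diagonal covariances and the permutations equalize the variances, so now $\operatorname{Cov}(Z)\preceq s^2I_d$.

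By Hoeffding's inequality and a greedy choice, there are at least $e^{n/32}/2$ attribute vectors with pairwise $|\langle x,y\rangle|\le n/4$. Comparing $k$ draws with and without replacement gives, for large $n$,
$$\langle w_x,w_y\rangle/d\le(\langle x,y\rangle/n)^k+k^2/n\le1/2.$$
Hence $|w_x-w_y|\ge\sqrt d$. Take $t=n/(5000\ln(e+d))$ and $a=t^{1/p}$. For large $n$, we have $t\ge1$, and there are more than $e^{142t\Lambda(t)}$ vectors $aw_x/s$. By Corollary 4.5 applied to $Z/s$, two of them are within $34\sqrt t$. Thus $s\ge\sqrt d\,t^{1/p-1/2}/34$.

Finally, suppose the noise has independent coordinates with variances $s_j^2$ and per-query error $s$. Lemma 5.2 and convexity give
$$a^p\ge\sum_{j=1}^d\ln\Big(1+\frac{a^2}{4s_j^2}\Big)\ge d\ln\Big(1+\frac{a^2}{4s^2}\Big).$$
Setting $a=2s$ proves the last claim. ∎

**Example 6.3.** For three-way tables and the square root policy, independent noise requires per-query error $\Omega(n^6)$. A decoy mechanism achieves $O(n^3)$, and no mechanism improves on this by more than a factor $O((\ln n)^{3/2})$.

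### 6.3. Bounded Neighbors

Finley et al. (2024) also consider policies $P(r,r')$ that protect the replacement of one record by another. Theorems 3.2 and 5.3 hold in this setting, with pairs $(r,r')$ as records and $v(r)-v(r')$ as their contributions. The only change is in Lemma 5.1, where one compares $\mu^r_{B,n}+v(r)-v(r')$ with $\mu^{r'}_{B,n}$. Both $\mu^r_{B,n}$ and $\mu^{r'}_{B,n}$ converge to $\mu$.

## 7. Conclusion

We have characterized the per-record privacy guarantees available for sums, up to a factor logarithmic in the number of queries. Gaussian noise protects small contributions, and rare decoys protect contributions with short descriptions. No other mechanism improves on their combination by more than this factor, whatever the record universe or policy.

The comparison concerns worst-case error over databases of all sizes. It does not address mechanisms whose variance grows without bound in the query value, such as the slowly scaling transformation mechanisms of Finley et al. (2024). Our constants are not optimized, and a codebook can be exponentially large.

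Two questions remain open. One is how to choose $\Sigma$ efficiently for a scalar error criterion. The other is whether writing a record as a sum of several codewords makes decoy mechanisms optimal up to a constant factor.
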